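\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Short Proofs for the Estimation of Stopping Times\\ of Bessel Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a random time independent of a Bessel process $Y$ of dimension $d$. Schulmann (2019) estimates the density of $T$ from $n$ iid copies of $Y_T$. His main theorem gives the rate $n^{-\beta/(\pi+2\beta)}$ for densities holomorphic in a sector of half-angle $\beta$. We prove it, with explicit constants, from one contour integral and Euler's product for the gamma function. The proof covers all parameters for which the theorem is true. In the remaining range, which is empty for $d\geq2$, we show that the printed rate is false and restore it with a logarithmic factor. We also give short proofs of asymptotic normality and of the minimax lower bound.
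\end{abstract}

\noindent{\bf AMS Numbers:} 62G07, 62G20, 60G18.

\section{Introduction}

\citet{BS} used the Mellin transform to estimate the density of a random time from observations of an independent Brownian motion stopped at that time. \citet{Sch} carried their estimator over to self-similar processes. The result he singles out as the major one, Theorem~8, is a polynomial risk bound for Bessel processes. It is accompanied by a central limit theorem (Theorem~9) and a minimax lower bound (Theorem~14). Throughout, numbers and corrections refer to the arXiv versions of the papers cited.

The existing proof of the risk bound works on the Mellin side. For the bias it needs the inversion theorem and a theorem of \citet{FGD} on the decay of Mellin transforms. For the variance it needs an integral form of Minkowski's inequality and integrated Stirling estimates. We keep the split into bias and variance but use none of these four tools. The mean of the estimator is a Dirichlet integral, and the textbook contour for $\int\sin(t)/t\,dt$ bounds the bias. The variance is bounded by the supremum of a kernel, and this reduces to comparing two infinite products factor by factor.

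The two accompanying theorems have much longer proofs in \citet{Sch}, and we shorten these too. For asymptotic normality, one integration by parts replaces the decomposition and expansion of an oscillatory double integral. For the lower bound, the independence of the sum and the ratio of two gamma variables replaces Parseval's formula and the tail estimates for the observed density.

Two printed statements need correction. Theorem~8 is false when the tuning parameter $\gamma$ is below $(3-d)/2$, which its hypotheses permit only for $d<2$ (Corollaries~\ref{cor:all} and~\ref{cor:false}). The variance formula in Theorem~9 has a wrong exponent and a wrong constant (Section~\ref{sec:normal}).

Several of our ingredients are borrowed. The kernel form of a deconvolution estimator and the formula for its mean are found in \citet{SC}, and for multiplicative errors in \citet{BG}. A variance bound of our type appears in \citet[Proposition~2]{BT}. Shifting a contour to bound the error of a sinc approximation is classical, see \citet{St}, and so is the gamma inequality \eqref{eq:cosh}, see \citet[3.10-4]{Ca}. The idea of replacing a deconvolution kernel by a cosine to obtain a central limit theorem comes from \citet{EU}, who treat symmetric stable noise. \citet{Zu} studies asymptotic normality under logarithmic chi-square noise, which corresponds to $d=1$. Our lower bound uses the standard method of two hypotheses \citep{Ts} in a Cauchy--Schwarz form close to \citet{BL}. Like \citet{BS}, we build the hypotheses from a log-normal factor and an oscillation in $\log t$.

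Section~\ref{sec:est} recalls the estimator. Section~\ref{sec:conv} contains the main theorem and its entire proof. Section~\ref{sec:normal} deals with asymptotic normality, Section~\ref{sec:other} with other processes and Section~\ref{sec:opt} with lower bounds. The proofs for Sections~\ref{sec:normal} and~\ref{sec:opt} are in Section~\ref{sec:proofs}, and the Appendix lists the classical gamma function formulas that we use.

\section{The Estimator}\label{sec:est}

Let $Y$ be a Bessel process of dimension $d\geq1$ started at $0$, and let $T\geq0$ be independent of $Y$ with density $f$. We observe iid copies $X_1,\dots,X_n$ of $Y_T$. Put $k:=d/2$ and $W_j:=X_j^2/2$. By self-similarity, $W_j$ has the law of
\[
W:=TG,
\]
where $G$ is independent of $T$ with density $t^{k-1}e^{-t}/\Gamma(k)$. We write $G\sim\mathrm{Gamma}(k)$. Recall that $\E[G^s]=\Gamma(k+s)/\Gamma(k)$ for $\Re(s)>-k$.

Let $0\leq a<b$. We always assume $f\in\mathfrak M_{(a,b)}$, meaning that $\E[T^{c-1}]<\infty$ for all $c\in(a,b)$. Call $\gamma$ \emph{admissible} if it satisfies the hypotheses of \citet[Theorem~8]{Sch}:
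\[
\gamma\in(a,b),\qquad 2\gamma-1\in(a,b),\qquad \gamma>(4-d)/4 .
\]
The last condition says that $2\gamma-2>-k$. Hence
\[
A:=\E[W^{2\gamma-2}]<\infty\qquad\text{and}\qquad \alpha:=\gamma+k-1>0 .
\]
For real $v,y$ and $g\geq0$ define
\begin{equation}\label{eq:kernel}
h(v):=\frac1{\E[G^{\gamma-1+iv}]}=\frac{\Gamma(k)}{\Gamma(\alpha+iv)},\qquad
K_g(y):=\frac1{2\pi}\int_{-g}^g h(v)e^{ivy}\,dv=\frac1\pi\Re\int_0^g h(v)e^{ivy}\,dv .
\end{equation}
In this notation the estimator (17) of \citet{Sch}, with cut-off $g_n$, reads
\begin{equation}\label{eq:est}
\hat f_n(x)=\frac1n\sum_{j=1}^n Z_{n,j},\qquad
Z_{n,j}:=x^{-\gamma}\,W_j^{\gamma-1}K_{g_n}\bigl(\log(W_j/x)\bigr),\qquad x>0 .
\end{equation}

\section{Convergence Rate for Bessel Processes}\label{sec:conv}

For $\beta\in(0,\pi)$ let $S_\beta:=\{z\in\C\setminus\{0\}:|\arg z|\leq\beta\}$. Denote by $\mathcal C_R(\beta,a,b)$ the set of densities with a holomorphic extension to $S_\beta$ such that
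\[
|f(z)|\leq R\min\{|z|^{-a},|z|^{-b}\},\qquad z\in S_\beta .
\]
The class of \citet{Sch} is $\mathcal C(\beta,a,b):=\bigcup_{R>0}\mathcal C_R(\beta,a,b)\subset\mathfrak M_{(a,b)}$. The symbol $\lesssim$ means inequality up to a constant factor.

\begin{thm}\label{thm:main}
Let $f\in\mathcal C(\beta,a,b)$, and let $\gamma$ be admissible with $\alpha\geq1/2$ (which is automatic for $d\geq2$). Put $L:=\int_0^\infty r^{\gamma-1}|f(re^{i\beta})|\,dr<\infty$. Then for all $n\geq1$, $g_n\geq0$ and $x>0$,
\begin{equation}\label{eq:main}
x^{2\gamma}\E\bigl[|\hat f_n(x)-f(x)|^2\bigr]\leq
\frac{4A\,h(0)^2}{\pi^4}\,\frac{e^{\pi g_n}}{n}+\frac{L^2}{\pi^2\beta^2}\,e^{-2\beta g_n}.
\end{equation}
In particular, the choice $g_n=\log(n)/(\pi+2\beta)$ gives
\begin{equation}\label{eq:rate}
\sup_{x>0}\,x^\gamma\sqrt{\E\bigl[|\hat f_n(x)-f(x)|^2\bigr]}\lesssim n^{-\frac{\beta}{\pi+2\beta}} .
\end{equation}
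\end{thm}

\begin{proof}
Write $g=g_n$ and $F(t):=x^\gamma e^{\gamma t}f(xe^t)$.

\emph{Bias.} Independence gives $h(v)\E[W^{\gamma-1+iv}]=\E[T^{\gamma-1+iv}]$. By Fubini's theorem and the substitution $T=xe^t$,
\[
x^\gamma\E[\hat f_n(x)]=\E\Bigl[T^{\gamma-1}\frac1{2\pi}\int_{-g}^g(T/x)^{iv}\,dv\Bigr]
=\int_\R F(t)\frac{\sin(gt)}{\pi t}\,dt .
\]
The function $F$ is real on $\R$ and holomorphic on the strip $0\leq\Im(t)\leq\beta$. As $a<\gamma<b$, it decays exponentially at both ends of the strip. Integrate $F(t)e^{igt}/t$ around the strip, passing above $0$ on a small semicircle. In the limit the semicircle contributes $-\pi iF(0)=-\pi i\,x^\gamma f(x)$. Taking imaginary parts in Cauchy's theorem, we get
\[
x^\gamma\bigl(\E[\hat f_n(x)]-f(x)\bigr)=\frac1\pi\Im\int_{\R+i\beta}F(t)\frac{e^{igt}}t\,dt .
\]
On this line $|e^{igt}/t|\leq e^{-\beta g}/\beta$, and the integral of $|F|$ is $L$. Therefore
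\begin{equation}\label{eq:bias}
x^\gamma\bigl|\E[\hat f_n(x)]-f(x)\bigr|\leq\frac{L}{\pi\beta}\,e^{-\beta g}.
\end{equation}

\emph{Variance.} Directly from \eqref{eq:est} and \eqref{eq:kernel},
\begin{equation}\label{eq:var}
x^{2\gamma}\Var[\hat f_n(x)]\leq\frac An\sup_yK_g(y)^2\leq\frac An\Bigl(\frac1\pi\int_0^g|h(v)|\,dv\Bigr)^2 .
\end{equation}
Since $\alpha\geq1/2$, Euler's product \eqref{eq:euler} shows for $v\geq0$ that
\begin{equation}\label{eq:cosh}
\frac{|h(v)|^2}{h(0)^2}=\prod_{j\geq0}\Bigl(1+\frac{v^2}{(j+\alpha)^2}\Bigr)
\leq\prod_{j\geq0}\Bigl(1+\frac{v^2}{(j+1/2)^2}\Bigr)=\cosh(\pi v)\leq e^{\pi v}.
\end{equation}
Thus $\int_0^g|h(v)|\,dv\leq\frac2\pi h(0)e^{\pi g/2}$. Adding \eqref{eq:var} to the square of \eqref{eq:bias} proves \eqref{eq:main}. For the stated cut-off, $e^{\pi g}/n=e^{-2\beta g}=n^{-2\beta/(\pi+2\beta)}$.
\end{proof}

Theorem~8 of \citet{Sch} asserts \eqref{eq:main}, with an unspecified constant, and \eqref{eq:rate}. It omits the condition $\alpha\geq1/2$, that is $\gamma\geq(3-d)/2$, although its proof applies a bound (Corollary~21(ii) there) that requires it. We shall see in Corollary~\ref{cor:false} that the condition is necessary. The following version holds without it. It loses a logarithmic factor for $\alpha<1/2$ and gains one for $\alpha>1/2$. For $d=1$ and $\gamma<1$ it gives the rate in \citet[Theorem~2.2]{BS}.

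\begin{cor}\label{cor:all}
Let $\gamma$ be admissible. Uniformly in $x>0$ and $f\in\mathcal C_R(\beta,a,b)$,
\[
x^{2\gamma}\E\bigl[|\hat f_n(x)-f(x)|^2\bigr]\lesssim\frac1n(1+g_n)^{1-2\alpha}e^{\pi g_n}+e^{-2\beta g_n}.
\]
If $e^{(\pi+2\beta)g_n}=n(\log n)^{2\alpha-1}$, the right side is of order $\bigl(n(\log n)^{2\alpha-1}\bigr)^{-2\beta/(\pi+2\beta)}$ as $n\to\infty$.
\end{cor}

\begin{proof}
By \eqref{eq:stirling} and continuity, $|h(v)|$ lies between two positive multiples of $(1+v)^{1/2-\alpha}e^{\pi v/2}$ on $[0,\infty)$. For $0\leq u\leq g$ we have $1\leq\frac{1+g}{1+g-u}\leq1+u$, and so
\begin{equation}\label{eq:edge}
\frac{|h(g-u)|}{|h(g)|}\lesssim(1+u)^{|\alpha-1/2|}e^{-\pi u/2}\lesssim e^{-u}.
\end{equation}
Hence $\int_0^g|h(v)|\,dv\lesssim|h(g)|$. Now use \eqref{eq:bias} and \eqref{eq:var}, which hold for every admissible $\gamma$, and note that $A$ and $L$ are bounded on $\mathcal C_R(\beta,a,b)$.
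\end{proof}

\section{Asymptotic Normality}\label{sec:normal}

Recall from \eqref{eq:est} that $\hat f_n(x)$ is an average of iid variables. Their variance can be determined asymptotically without any smoothness of $f$.

\begin{thm}\label{thm:clt}
Let $f\in\mathfrak M_{(a,b)}$, let $\gamma$ be admissible and let $g_n\to\infty$. Then for every $x>0$,
\begin{equation}\label{eq:nu}
\nu_n:=\Var[Z_{n,1}]=\frac{\Gamma(k)^2A}{4\pi^3x^{2\gamma}}\,\frac{g_n^{3-2\gamma-d}\,e^{\pi g_n}}{\log^2(g_n)}\,(1+o(1))
\end{equation}
and
\begin{equation}\label{eq:clt}
\sqrt{n/\nu_n}\,\bigl(\hat f_n(x)-\E[\hat f_n(x)]\bigr)\stackrel{d}{\longrightarrow}\mathcal N(0,1).
\end{equation}
If also $3\gamma-2\in(a,b)$ and $\gamma>1-d/6$, the distribution functions in \eqref{eq:clt} converge uniformly with error $O(n^{-1/2})$.
\end{thm}

The proof is in Section~\ref{sec:proofclt}. Theorem~9 of \citet{Sch} assumes in addition that $g_n$ is of order $\log n$ and that the Mellin transform of $f$ is integrable on a vertical line. The variance printed there is \eqref{eq:nu} multiplied by $\pi g_n^{2d-6}$. The correct power $g_n^{-(2\gamma+d-3)}$ does appear in that proof, up to its last display.

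\begin{cor}\label{cor:false}
Let $f\in\mathcal C(\beta,a,b)$, and let $\gamma$ be admissible with $\alpha<1/2$. Then \eqref{eq:rate} fails, and \eqref{eq:main} fails for every choice of constants.
\end{cor}

\begin{proof}
Fix $x$ and take $g_n=\log(n)/(\pi+2\beta)$. The mean squared error is at least $\nu_n/n$. By \eqref{eq:nu}, $n^{2\beta/(\pi+2\beta)}\nu_n/n$ is of exact order $g_n^{1-2\alpha}/\log^2(g_n)$, which tends to infinity.
\end{proof}

This case occurs, for instance with $d=1$, $\gamma=0.8$ and $f(t)=e^{-t}\in\mathcal C(1,0,2)$. So Theorem~\ref{thm:main} covers exactly the parameters for which Schulmann's Theorem~8 is true.

\section{Other Self-Similar Processes}\label{sec:other}

\citet{Sch} considers three kinds of processes, the last two being self-similar with an arbitrary index $H>0$. Since $Y_T$ has the law of $T^HY_1$, each leads to a model
\begin{equation}\label{eq:model}
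W=TG^p,\qquad G\sim\mathrm{Gamma}(k)\ \text{independent of }T .
\end{equation}
\begin{enumerate}
\item[(i)] For a Bessel process, $W=Y_T^2/2$, $k=d/2$ and $p=1$.
\item[(ii)] For $Y_1\sim\mathcal N(0,1)$, $W=(Y_T^2/2)^{1/(2H)}$, $k=1/2$ and $p=1/(2H)$. The sign of $Y_T$ is a fair coin independent of $W$, so it does not enter likelihood ratios.
\item[(iii)] For $Y_1\sim\mathrm{Gamma}(k)$, $W=Y_T^{1/H}$ and $p=1/H$.
\end{enumerate}
Suppose that $\gamma,2\gamma-1\in(a,b)$ and $k+2p(\gamma-1)>0$, so that $A<\infty$. Put $\alpha:=k+p(\gamma-1)$ and $h(v):=\Gamma(k)/\Gamma(\alpha+ipv)$. Then \eqref{eq:bias} and \eqref{eq:var} are unchanged, and the bounds on $h$ apply with $pv$ in place of $v$. For $\alpha\geq1/2$ and $g_n=\log(n)/(p\pi+2\beta)$ we obtain \eqref{eq:rate} with right side
\[
\psi_n:=n^{-\frac{\beta}{p\pi+2\beta}} .
\]

\section{Optimality}\label{sec:opt}

Fix $x>0$. For a class $\mathcal F$ of densities let
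\[
\mathcal R_n(\mathcal F):=\inf_{\tilde f_n}\,\sup_{f\in\mathcal F}\E\bigl[|\tilde f_n(x)-f(x)|^2\bigr],
\]
where $\tilde f_n$ ranges over all estimators based on $n$ observations in one of the models (i)--(iii).

\begin{thm}\label{thm:lower}
Let $\beta\in(0,\pi)$, $0\leq a<b$ and $x>0$. There are $c,R>0$ such that
\begin{enumerate}
\item[(a)] $\mathcal R_n(\mathcal C(\beta,a,b))\geq c$ for all $n$;
\item[(b)] $\mathcal R_n(\mathcal C_R(\beta,a,b))\geq c\,\bigl(n(\log n)^{2k+2pb}\bigr)^{-2\beta/(p\pi+2\beta)}$ for all large $n$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:prooflower}. Theorem~14 of \citet{Sch} states that $\liminf\psi_n^{-2}\mathcal R_n(\mathcal C(\beta,a,b))>0$ for some $x$, and this follows from (a). However, (a) holds only because $\mathcal C(\beta,a,b)$ imposes no common bound on its members. Part (b) is the statement to compare with the upper bounds: it shows that $\psi_n$ cannot be improved on a bounded class by more than a power of $\log n$. Such a factor is unavoidable in general, since for $\alpha>1/2$ Corollary~\ref{cor:all} gives a risk $o(\psi_n^2)$ uniformly on $\mathcal C_R(\beta,a,b)$.

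\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:clt}}\label{sec:proofclt}

Put $\lambda_g:=\log(1+g)+i\pi/2$, and define $s_g>0$ and $\theta_g\in\R$ by $s_ge^{i\theta_g}=ih(g)/(\pi\lambda_g)$. After division by $s_g$ the kernel is asymptotically a cosine.

\begin{lem}\label{lem:cos}
For every $y\in\R$ we have $K_g(y)/s_g-\cos(gy+\theta_g)\to0$ as $g\to\infty$. Moreover, there is a $g_0$ such that $|K_g(y)|/s_g\leq2(1+|y|)$ for all $y\in\R$ and $g\geq g_0$.
\end{lem}

\begin{proof}
Let $\Psi(v):=(\Gamma'/\Gamma)(\alpha+iv)$. The derivative of $h(v)e^{ivy}$ is $i(y-\Psi(v))h(v)e^{ivy}$. Integrating it over $[0,g]$ gives
\[
i(y-\lambda_g)\int_0^gh(v)e^{ivy}\,dv=h(g)e^{igy}-h(0)+i\int_0^g(\Psi(v)-\lambda_g)h(v)e^{ivy}\,dv .
\]
Write the right side as $h(g)(e^{igy}+\varepsilon_g(y))$. By \eqref{eq:edge},
\[
\sup_y|\varepsilon_g(y)|\lesssim e^{-g}+\int_0^g|\Psi(g-u)-\lambda_g|\,e^{-u}\,du .
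\]
By \eqref{eq:stirling}, the continuous function $\Psi(v)-\lambda_v$ tends to $0$ as $v\to\infty$, so it is bounded on $[0,\infty)$. Also $\lambda_g-\lambda_{g-u}=\log\frac{1+g}{1+g-u}$ lies in $[0,u]$ and tends to $0$ for fixed $u$. Dominated convergence yields $\sup_y|\varepsilon_g(y)|\to0$. From \eqref{eq:kernel} we now have
\[
\frac{K_g(y)}{s_g}=\Re\Bigl[e^{i\theta_g}\bigl(e^{igy}+\varepsilon_g(y)\bigr)\Bigl(1+\frac y{\lambda_g-y}\Bigr)\Bigr].
\]
Both claims follow, because $|\lambda_g|\to\infty$ and $|\lambda_g-y|\geq\pi/2>1$.
\end{proof}

We turn to the theorem. Take $W=W_1$ and put
\[
U:=\log(W/x),\qquad D:=W^{\gamma-1}(1+|U|),\qquad \xi_n:=x^\gamma Z_{n,1}/s_{g_n}.
\]
The moment $\E[W^s]$ is finite for all $s$ near $2\gamma-2$, so $\E[D^2]<\infty$. By Lemma~\ref{lem:cos}, $|\xi_n|\leq2D$ for large $n$, and by dominated convergence
\[
\xi_n-W^{\gamma-1}\cos(g_nU+\theta_{g_n})\to0\quad\text{in }L^2 .
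\]
Since $U$ has a density, the Riemann--Lebesgue lemma shows that $\E[W^{\gamma-1}e^{ig_nU}]$ and $\E[W^{2\gamma-2}e^{2ig_nU}]$ tend to $0$. Using $\cos^2t=(1+\cos2t)/2$, we conclude that
\[
\E[\xi_n]\to0,\qquad \E[\xi_n^2]\to A/2 .
\]
This is \eqref{eq:nu}, because \eqref{eq:stirling} gives
\[
s_g^2=\frac{|h(g)|^2}{\pi^2|\lambda_g|^2}=\frac{\Gamma(k)^2}{2\pi^3}\,\frac{g^{1-2\alpha}e^{\pi g}}{\log^2(g)}\,(1+o(1)),\qquad 1-2\alpha=3-2\gamma-d .
\]
For large $n$, the variables $\xi_n-\E[\xi_n]$ are dominated by the single square integrable variable $2D+1$, and their variances tend to $A/2>0$. Lindeberg's condition therefore holds, which proves \eqref{eq:clt}. Under the two extra assumptions $\E[W^s]$ is finite for $s$ near $3\gamma-3$. Then $\E[D^3]<\infty$, the third moments of $\xi_n$ are bounded, and the Berry--Esseen theorem gives the error $O(n^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:prooflower}

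Let $V$, $G$ and $G'$ be independent, with $\log V\sim\mathcal N(0,1)$, $G\sim\mathrm{Gamma}(k)$ and $G'\sim\mathrm{Gamma}(pb)$. As the first hypothesis in \eqref{eq:model} we take
\[
T:=V/(G')^p,\qquad\text{so that}\qquad W=V(G/G')^p .
\]
The density $\varphi(z)=(2\pi)^{-1/2}z^{-1}e^{-(\log z)^2/2}$ of $V$ is holomorphic for $|\arg z|<\pi$. There $|\varphi(z)|\leq e^{\pi^2/2}\varphi(|z|)\lesssim|z|^{-r}$ for every real $r$. The density of $T$ is
\[
f_0(t)=\E\bigl[(G')^p\varphi((G')^pt)\bigr]>0 .
\]
Since $\E[(G')^{p(1-r)}]<\infty$ for $r\in\{a,b\}$, this formula extends $f_0$ holomorphically and shows that $f_0\in\mathcal C_{R_0}(\beta,a,b)$ for some $R_0$.

The sum $Q:=G+G'\sim\mathrm{Gamma}(k+pb)$ is independent of the ratio $G/G'$, and hence of the pair $(V,G/G')$. Now $W$ is a function of this pair, while $T=V(1+G/G')^p\,Q^{-p}$. Conditioning first on the pair, we obtain for every $M>0$
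\begin{equation}\label{eq:key}
\bigl|\E[T^{iM}\mid W]\bigr|\leq\bigl|\E[Q^{-ipM}]\bigr|=\frac{|\Gamma(k+pb+ipM)|}{\Gamma(k+pb)}=:\eta_M .
\end{equation}
By \eqref{eq:stirling}, $\eta_M^2\lesssim M^{2k+2pb-1}e^{-p\pi M}$ as $M\to\infty$.

For the second hypothesis let $0<\delta\leq1/2$ and set
\[
q(t):=\cos\bigl(M\log(t/x)\bigr),\qquad \mu:=\E[q(T)],\qquad f_1:=f_0\cdot\bigl(1+\delta(q-\mu)\bigr).
\]
Then $f_1$ is a density with $|f_1|\leq(2+\delta e^{\beta M})|f_0|$ on $S_\beta$. By \eqref{eq:key}, both $|\E[q(T)\mid W]|$ and $|\mu|$ are at most $\eta_M$. The likelihood ratio of one observation is
\[
\E\bigl[f_1(T)/f_0(T)\mid W\bigr]=1+\delta\bigl(\E[q(T)\mid W]-\mu\bigr),
\]
which has mean $1$ and variance at most $\delta^2\eta_M^2$.

Suppose that
\begin{equation}\label{eq:cond}
\eta_M\leq1/2\qquad\text{and}\qquad n\delta^2\eta_M^2\leq1 .
\end{equation}
Write $\E_0$ and $\E_1$ for expectations under $f_0$ and $f_1$. The likelihood ratio $\Lambda$ of the sample then satisfies $\E_0[\Lambda^2]\leq(1+1/n)^n\leq e$. If an estimator $\tilde f_n(x)$ has mean squared error at most $\rho^2$ under both hypotheses, the Cauchy--Schwarz inequality gives
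\[
\tfrac12\delta f_0(x)\leq f_1(x)-f_0(x)\leq\E_1\bigl[|\tilde f_n(x)-f_1(x)|\bigr]+\E_0\bigl[\Lambda\,|\tilde f_n(x)-f_0(x)|\bigr]\leq(1+\sqrt e)\rho\leq3\rho .
\]
So \eqref{eq:cond} implies $\mathcal R_n(\{f_0,f_1\})\geq\delta^2f_0(x)^2/36$.

For (a), take $\delta=1/2$ and $M=M(n)$ so large that \eqref{eq:cond} holds. For (b), define $M$ by $e^{(p\pi+2\beta)M}=n(\log n)^{2k+2pb}$ and take $\delta=e^{-\beta M}$. Then $n\delta^2\eta_M^2\lesssim1/\log n$. For large $n$ we thus have $\delta\leq1/2$, condition \eqref{eq:cond}, and $f_0,f_1\in\mathcal C_{3R_0}(\beta,a,b)$. \qed

\section{Appendix}

The following formulas hold for every fixed $\alpha>0$; see \citet[5.8.3, 5.4.4, 5.11.9 and 5.11.2]{NIST}. Euler's product gives, for real $v$,
\begin{equation}\label{eq:euler}
\frac{\Gamma(\alpha)^2}{|\Gamma(\alpha+iv)|^2}=\prod_{j\geq0}\Bigl(1+\frac{v^2}{(j+\alpha)^2}\Bigr),
\end{equation}
and for $\alpha=1/2$ both sides equal $\cosh(\pi v)$. Theorem~\ref{thm:main} needs nothing more. The other results use Stirling's formulas: as $v\to+\infty$,
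\begin{equation}\label{eq:stirling}
|\Gamma(\alpha+iv)|=\sqrt{2\pi}\,v^{\alpha-1/2}e^{-\pi v/2}(1+o(1)),\qquad
\frac{\Gamma'}{\Gamma}(\alpha+iv)=\log v+\frac{i\pi}2+o(1).
\end{equation}

\end{document}
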